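\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Concave Reformulations of Finite-Horizon Smoother-Entropy POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a finite-horizon partially observed Markov decision process (POMDP) with finitely many states and controls, and with discrete or continuous measurements.
Its \emph{smoother entropy} is the entropy left in the state trajectory once all measurements and controls are known.
Molloy and Nair proved that minimising it and maximising it are each equivalent to a belief-state Markov decision process whose cost and value functions are concave.
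We give a short, self-contained proof of their theorem in its full generality.
The proof rests on one identity: the change in entropy caused by extending and then observing a hidden state is the same whether or not the past of that state is counted.
Taking the past to be the earlier states gives both reformulations.
Taking it to be a coin that selects the prior gives the concavity of the costs and of the value functions, without propagating concavity through a dynamic programming recursion.
\end{abstract}

\begin{IEEEkeywords}
Partially observed Markov decision process (POMDP), smoother entropy, belief state, concavity.
\end{IEEEkeywords}

\section{Introduction}

The controls applied to a partially observed system influence how well its path can later be reconstructed.
A mapping robot may want the reconstruction to be easy (\emph{active estimation}), whilst a vehicle under surveillance may want it to be hard (\emph{active obfuscation}).
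Molloy and Nair \cite{MN23} model both aims by adding a positive or negative multiple of the smoother entropy to the cost of a partially observed Markov decision process (POMDP).
Their main theorem says that, for either sign, the problem is equivalent to a belief-state Markov decision process (MDP) with concave cost and value functions.
This is the structure on which standard POMDP solvers rely.
In this paper, we derive the whole theorem from one elementary lemma.

\subsection{Related Work}

The proof in \cite{MN23} builds on \cite{MN21a,MN21b}.
It starts with an induction that expresses the smoother entropy through directed information \cite{Massey90,Kramer98}, and rearranges the result into three additive forms and then two belief-state forms.
The curvature of the costs comes from three concavity results, for entropy, conditional entropy, and mutual information.
Concavity of the value functions comes from \cite[Theorem 8.4.1]{Krish16}, by which dynamic programming preserves concavity (see also \cite{Araya10}).
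The sequel \cite{MN24}, which treats finite measurement spaces and nonnegative entropy weights, obtains one belief-state form more quickly by factorising the trajectory posterior backwards in time.
It still proves concavity term by term and then appeals to \cite{Araya10}.

The devices that we use have precedents.
Selecting a distribution with a hidden coin is a textbook way to prove concavity of entropy \cite[Section 2.7]{CT06}, and Yu and Bertsekas \cite{YB04} use it to avoid induction in POMDPs with linear costs.
Viewing a value function as the lower envelope of the costs of fixed policies is familiar from Smallwood and Sondik \cite{SS73}.
We borrow the term \emph{entropy gain} from quantum information, where it means the output entropy of a channel minus its input entropy and is known to be convex \cite{Holevo10,Hansen13}.
The telescoping that links our two belief-state forms is an instance of potential-based shaping \cite{NHR99}.

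\subsection{Contributions}

The theorem is due to Molloy and Nair, and our contribution is its proof.
We keep their assumptions: a finite horizon, finite state and control spaces, measurements with a conditional probability mass function (pmf) or density, and policies that may be randomised and history dependent.
The proof makes two simplifications:
\begin{enumerate}
\item
A single chain-rule identity yields both the additivity of the smoother entropy and every curvature property that is needed.
\item
These curvature properties hold for a whole closed-loop trajectory for the same reason that they hold for one step, so no theorem on the preservation of concavity is required.
\end{enumerate}
Theorems \ref{thm:mdp} and \ref{thm:structure} below together form the main theorem, and cover Theorems 4.1 and 4.2, Lemmas 4.1 and 4.2, and Corollary 4.2 of \cite{MN23}.
The directed-information identity \cite[Theorem 3.1]{MN23} becomes a by-product.
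The approximation scheme and simulations in \cite{MN23} are applications of the main theorem, and we do not revisit them.

\subsection{Paper Organisation}

Section \ref{sec:problem} sets out the problem.
Section \ref{sec:forms} proves the lemma and the belief-state forms, and Section \ref{sec:mdp} deduces the main theorem.
Section \ref{sec:comparison} compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}

We write $X^k \triangleq (X_0,\ldots,X_k)$, with $X^{-1}$ empty.
The entropy of a pmf $\pi$ is $h(\pi) \triangleq -\sum_x \pi(x)\log\pi(x)$, where $0\log 0 = 0$.
For a finite-valued random variable $S$ and an arbitrary random variable $O$, $H(S|o)$ is the entropy of the pmf of $S$ given $O=o$, $H(S|O)$ is its mean, and $I(S;O) \triangleq H(S)-H(S|O)$.
We use two facts about finite-valued $S$ and $Z$: the chain rule $H(Z,S|O) = H(S|O)+H(Z|S,O)$, and the fact that further conditioning cannot increase entropy \cite[Chapter 2]{CT06}.
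Both hold for arbitrary $O$, the first by averaging over $o$ and the second by Jensen's inequality for $-t\log t$.

\section{Problem Formulation and Solution Approach}
\label{sec:problem}

In this section, we recall the problem posed in \cite{MN23} and describe its one-step structure.

\subsection{Active Estimation or Obfuscation Problem}

Fix a horizon $T \geq 0$.
The states $X_k$ and controls $U_k$ lie in finite sets $\mathcal{X}$ and $\mathcal{U}$, and $\Delta$ is the simplex of pmfs on $\mathcal{X}$.
The initial state has pmf $\rho\in\Delta$, and the control $u$ moves the state from $x$ to $x'$ with probability $A^{x',x}(u)$.
The measurements $Y_k$ lie in a measurable space $\mathcal{Y}$ with a $\sigma$-finite measure $\nu$, such as counting or Lebesgue measure.
In state $x$, the measurement has $\nu$-density $B^{x,y}$ at time $0$, and $B^{x,y}(u)$ following the control $u$.

The information available at time $k$ is $I_k \triangleq (Y^k,U^{k-1})$.
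A policy $\mu$ draws $U_k$ from a pmf $\mu_k(\cdot|I_k)$ that depends measurably on $I_k$, and $\mathcal{P}$ is the set of all policies.
Under $\mu$, the pair $(X^T,I_T)$ has density
\begin{align}
\label{eq:law}
\rho(x_0)\,B^{x_0,y_0}\prod_{k=0}^{T-1}\mu_k(u_k|i_k)\,A^{x_{k+1},x_k}(u_k)\,B^{x_{k+1},y_{k+1}}(u_k).
\end{align}
Given $\beta\in\mathbb{R}$ and real-valued costs $c_0,\ldots,c_T$, the problem is
\begin{align}
\label{eq:problem}
\inf_{\mu\in\mathcal{P}}\big\{\beta H_\mu(X^T|I_T)+J(\mu)\big\},
\qquad
J(\mu)\triangleq E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big].
\end{align}
Here $H_\mu(X^T|I_T)$ is the smoother entropy.
Active estimation corresponds to $\beta>0$, and active obfuscation to $\beta<0$.

\subsection{Belief-State Approach}

The \emph{belief state} $\pi_k\in\Delta$ is the pmf of $X_k$ given $I_k$.
For $\pi\in\Delta$ and $u\in\mathcal{U}$, the \emph{one-step model at $(\pi,u)$} is the triple $(X,X',Y')$ with density $\pi(x)A^{x',x}(u)B^{x',y}(u)$.
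Let $p(y|\pi,u)$ be the density of $Y'$.
Let $\Pi(\pi,u,y)$ be the pmf of $X'$ given $Y'=y$, taken to be $\pi$ if $p(y|\pi,u)=0$.
For a bounded Borel function $v$ on $\Delta$, put
\begin{align}
\label{eq:K}
Kv(\pi,u)\triangleq\int v(\Pi(\pi,u,y))\,p(y|\pi,u)\,\nu(dy).
\end{align}

Since $U_k$ is drawn using $I_k$ alone, \eqref{eq:law} gives
\begin{align}
\label{eq:step}
p(x^{k+1},y_{k+1}|i_k,u_k)=p(x^k|i_k)\,A^{x_{k+1},x_k}(u_k)\,B^{x_{k+1},y_{k+1}}(u_k).
\end{align}
Thus, given $(I_k,U_k)$, the triple $(X_k,X_{k+1},Y_{k+1})$ follows the one-step model at $(\pi_k,U_k)$.
In particular, $\pi_{k+1}=\Pi(\pi_k,U_k,Y_{k+1})$ and
\begin{align}
\label{eq:markov}
E_\mu[v(\pi_{k+1})\,|\,I_k,U_k]=Kv(\pi_k,U_k).
\end{align}
A \emph{belief-state MDP} is an MDP on $\Delta$ with transition operator $K$.
A \emph{belief-state policy} is a deterministic policy $U_k=\bar\mu_k(\pi_k)$ with each $\bar\mu_k:\Delta\to\mathcal{U}$ Borel.
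Our aim is to write \eqref{eq:problem} as a belief-state MDP with concave cost and value functions.

\section{Entropy Gain and Belief-State Forms of the Smoother Entropy}
\label{sec:forms}

In this section, we prove the lemma on which the paper rests, and use it to split the smoother entropy into stages.

\subsection{The Entropy Gain}

An \emph{experiment} is a fixed conditional law of a pair $(S,O)$ given $X\in\mathcal{X}$, such that $S$ is finite-valued and determines $X$.
One may think of $S$ as a trajectory that starts at $X$, and of $O$ as what is observed of it.
The \emph{entropy gain} of the experiment is the function
\begin{align*}
G(\pi)\triangleq H(S|O)-H(X),\qquad X\sim\pi\in\Delta.
\end{align*}

\begin{lemma}
\label{lem:gain}
Consider any experiment.
\begin{enumerate}
\item[i)]
If $X\sim\pi$, and $Z$ is finite-valued and conditionally independent of $(S,O)$ given $X$, then
\begin{align}
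\label{eq:past}
G(\pi)=H(Z,S|O)-H(Z,X).
\end{align}
\item[ii)]
$G$ is convex on $\Delta$, and $G+h$ is concave on $\Delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $S$ determines $X$, we have $H(Z|S,O)=H(Z|X,S,O)=H(Z|X)$.
Adding this quantity to both $H(S|O)$ and $H(X)$ gives \eqref{eq:past}.

For ii), let $\pi=\lambda_1\pi^1+\lambda_2\pi^2$ be a convex combination.
Draw $Z\in\{1,2\}$ with probabilities $\lambda_1,\lambda_2$, draw $X$ from $\pi^Z$, and run the experiment.
Then
\begin{align*}
(G+h)(\pi)=H(S|O)\geq H(S|O,Z)=\sum_z\lambda_z\,(G+h)(\pi^z),
\end{align*}
whilst \eqref{eq:past} and the chain rule give
\begin{align*}
G(\pi)=\big[H(S|O,Z)-H(X|Z)\big]+\big[H(Z|O)-H(Z)\big].
\end{align*}
The first bracket equals $\sum_z\lambda_zG(\pi^z)$, and the second is at most zero.
\end{IEEEproof}

Part ii) is a convenient packaging of two classical facts, the concavity of $I(X;O)$ and of $H(X|O)$ in the input pmf.
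Indeed, $G(\pi)=H(S|X,O)-I(X;O)$, and the first term is linear in $\pi$.

\subsection{Belief-State Forms}

The stage entropies of \cite{MN23} are defined in the one-step model at $(\pi,u)$ by\footnote{Our $\bar\ell(\pi,u)$ is the function $\tilde\ell(\pi,u,y)$ of \cite{MN23} averaged over $y$, which is how it enters the costs there.}
\begin{align*}
\tilde g(\pi,u)\triangleq H(X|X'),
\qquad
\bar\ell(\pi,u)\triangleq H(X'|Y')-H(X')+H(X'|X).
\end{align*}
The chain rule gives $H(X'|X)-H(X')=H(X|X')-H(X)$, and $H(X'|Y')=Kh(\pi,u)$ by definition.
Hence
\begin{align}
\label{eq:shape}
\bar\ell(\pi,u)&=\tilde g(\pi,u)+Kh(\pi,u)-h(\pi)\\
\label{eq:onestep}
&=H(X,X'|Y')-H(X),
\end{align}
where the second line uses $H(X|X')=H(X|X',Y')$.
So $\bar\ell(\cdot,u)$ is the entropy gain of the experiment $S=(X,X')$, $O=Y'$.

\begin{theorem}
\label{thm:forms}
For every $\mu\in\mathcal{P}$,
\begin{align}
\label{eq:forms}
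H_\mu(X^T|I_T)
=H(X_0|Y_0)+E_\mu\Big[\sum_{k=0}^{T-1}\bar\ell(\pi_k,U_k)\Big]
=E_\mu\Big[h(\pi_T)+\sum_{k=0}^{T-1}\tilde g(\pi_k,U_k)\Big].
\end{align}
\end{theorem}
\begin{IEEEproof}
Condition on $(I_k,U_k)=(i_k,u_k)$.
By \eqref{eq:step}, we may apply \eqref{eq:past} with $Z=X^{k-1}$, $X=X_k$, $S=(X_k,X_{k+1})$ and $O=Y_{k+1}$, which gives
\begin{align*}
\bar\ell(\pi_k,u_k)=H(X^{k+1}|Y_{k+1},i_k,u_k)-H(X^k|i_k).
\end{align*}
The mean of the right-hand side is $H_\mu(X^{k+1}|I_{k+1})-H_\mu(X^k|I_k)$, so summing over $k$ proves the first equality.
By \eqref{eq:shape} and \eqref{eq:markov},
\begin{align*}
E_\mu[\bar\ell(\pi_k,U_k)]=E_\mu[\tilde g(\pi_k,U_k)+h(\pi_{k+1})-h(\pi_k)].
\end{align*}
Summing again proves the second equality, since $E[h(\pi_0)]=H(X_0|Y_0)$.
\end{IEEEproof}

\subsection{Directed-Information Form}

The next corollary recovers \cite[Theorem 3.1]{MN23} and is not used later.
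Its two sums are, by definition, the causally conditioned entropy $H_\mu(X^T\|Y^{T-1},U^{T-1})$ and the causally conditioned directed information $I_\mu(X^T\to Y^T\|U^{T-1})$.

\begin{corollary}
\label{cor:directed}
For every $\mu\in\mathcal{P}$,
\begin{align*}
H_\mu(X^T|I_T)=\sum_{k=0}^T H_\mu(X_k|X^{k-1},Y^{k-1},U^{k-1})-\sum_{k=0}^T I_\mu(X^k;Y_k|Y^{k-1},U^{k-1}).
\end{align*}
\end{corollary}
\begin{IEEEproof}
The terms with $k=0$ contribute $H(X_0|Y_0)$.
For $k\geq1$, condition on $(Y^{k-1},U^{k-1})$.
By \eqref{eq:step}, $X_k$ then depends on $X^{k-1}$ only through $X_{k-1}$, and $Y_k$ depends on $X^k$ only through $X_k$.
The $k$th terms therefore contribute the mean of $H(X'|X)-I(X';Y')$ in the one-step model at $(\pi_{k-1},U_{k-1})$.
This is $E_\mu[\bar\ell(\pi_{k-1},U_{k-1})]$, and \eqref{eq:forms} applies.
\end{IEEEproof}

The three additive forms in \cite[Corollary 3.1]{MN23} can also be read from \eqref{eq:forms}.
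Two come from writing $\bar\ell$ as $H(X'|X)-I(X';Y')$ or as $H(X'|Y')-I(X';X)$, and the third is the last expression in \eqref{eq:forms}.

\section{Belief-State MDP Reformulations and Structural Results}
\label{sec:mdp}

In this section, we prove the main theorem, treating first the reformulations and then their structure.

\subsection{Reformulations and Dynamic Programming}

Let $C_k(\pi,u)\triangleq\sum_x\pi(x)c_k(x,u)$ for $0\leq k<T$, and $C_T(\pi)\triangleq\sum_x\pi(x)c_T(x)$.
The two belief-state MDPs of \cite{MN23} have the instantaneous and terminal costs
\begin{align*}
g_k&\triangleq\beta\tilde g+C_k, & g_T&\triangleq\beta h+C_T,\\
\ell_k&\triangleq\beta\bar\ell+C_k, & \ell_T&\triangleq C_T,
\end{align*}
where we leave the dependence on $\beta$ implicit.
For $f\in\{g,\ell\}$, let
\begin{align*}
J^f(\mu)\triangleq E_\mu\Big[f_T(\pi_T)+\sum_{k=0}^{T-1}f_k(\pi_k,U_k)\Big].
\end{align*}
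The \emph{value function} $V_k^f(\pi)$ is the infimum, over belief-state policies, of the expected total cost from time $k$ to time $T$ when the MDP with costs $f$ starts at $\pi_k=\pi$.

\begin{theorem}
\label{thm:mdp}
For any $\beta\in\mathbb{R}$, problem \eqref{eq:problem} is equivalent to each of the two belief-state MDPs in the following sense.
\begin{enumerate}
\item[i)]
Every $\mu\in\mathcal{P}$ satisfies
$\beta H_\mu(X^T|I_T)+J(\mu)=J^g(\mu)=\beta H(X_0|Y_0)+J^\ell(\mu)$.
\item[ii)]
For $f\in\{g,\ell\}$, we have $\min_{\mu\in\mathcal{P}}J^f(\mu)=E[V_0^f(\pi_0)]$, where $V_T^f=f_T$ and
\begin{align}
\label{eq:dp}
V_k^f(\pi)=\min_{u\in\mathcal{U}}\big\{f_k(\pi,u)+KV_{k+1}^f(\pi,u)\big\},\qquad 0\leq k<T.
\end{align}
Belief-state policies that always select a minimiser in \eqref{eq:dp} exist, and each of them minimises $J^f$ over $\mathcal{P}$ and so solves \eqref{eq:problem}.
\end{enumerate}
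\end{theorem}
\begin{IEEEproof}
The state $X_k$ has pmf $\pi_k$ given $(I_k,U_k)$, and $X_T$ has pmf $\pi_T$ given $I_T$.
Hence $J(\mu)=E_\mu[C_T(\pi_T)+\sum_{k<T}C_k(\pi_k,U_k)]$.
Adding $\beta$ times \eqref{eq:forms} gives i).

Part ii) is the usual verification argument.
Define bounded Borel functions $W_k$ by $W_T=f_T$ and the recursion \eqref{eq:dp}.
By \eqref{eq:markov}, every policy satisfies
\begin{align*}
E_\mu[f_k(\pi_k,U_k)]\geq E_\mu[W_k(\pi_k)-W_{k+1}(\pi_{k+1})],
\end{align*}
with equality if $U_k$ is always a minimiser.
Choosing the first minimiser in a fixed ordering of $\mathcal{U}$ defines a belief-state policy.
Summing over $k$ gives $J^f(\mu)\geq E[W_0(\pi_0)]$, with equality for every policy that selects minimisers.
The same sum, taken in the MDP started at $\pi_k=\pi$, shows that $V_k^f(\pi)=W_k(\pi)$.
\end{IEEEproof}

\subsection{Structural Results}

Every statement about curvature now follows from Lemma \ref{lem:gain} by choosing the experiment.

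\begin{theorem}
\label{thm:structure}
For $0\leq k\leq T$, and with the control held fixed in the costs, the following hold on $\Delta$.
\begin{enumerate}
\item[i)]
If $\beta\geq0$, then $g_k$ and $V_k^g$ are concave, and $\ell_k$ is convex.
\item[ii)]
If $\beta\leq0$, then $\ell_k$ and $V_k^\ell$ are concave, and $g_k$ is convex.
\item[iii)]
For every $\beta$, the costs $g_k$ and $\ell_k$ are continuous.
They are linear if $\beta=0$, and $\ell_T$ is always linear.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Costs.}
By \eqref{eq:onestep}, $\bar\ell(\cdot,u)$ is an entropy gain, so it is convex.
The functions $\tilde g(\cdot,u)$ and $h$ have the form $G+h$, with $S=X$ and with $O=X'$ or $O$ constant respectively, so they are concave.
Each $C_k$ is linear, which proves the claims about the curvature and linearity of the costs.

\emph{Value functions.}
Consider the instance of \eqref{eq:problem} with horizon $n=T-k$, costs $c_k,\ldots,c_T$, prior $\rho=\pi$, and an initial measurement whose density does not depend on the state.
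In this instance $\pi_0=\pi$ and $H(X_0|Y_0)=h(\pi)$, and the initial value functions are $V_k^g$ and $V_k^\ell$.
Its policies are functions of the measurements and controls, so the set of policies is the same for every $\pi$.

Fix one such policy $\mu$.
By \eqref{eq:law}, the law of $(S,O)=(X^n,I_n)$ given $X_0$ does not involve $\pi$.
It is therefore an experiment, with some entropy gain $G_\mu$.
The smoother entropy is $(G_\mu+h)(\pi)$, and the expected cost $J(\mu)$ is a linear function $L_\mu(\pi)$.
Theorem \ref{thm:mdp} for this instance reads
\begin{align}
\label{eq:envelope}
V_k^g=\min_\mu\big\{\beta(G_\mu+h)+L_\mu\big\},
\qquad
V_k^\ell=\min_\mu\big\{\beta G_\mu+L_\mu\big\},
\end{align}
pointwise on $\Delta$.
By Lemma \ref{lem:gain}, the functions in the first pair of braces are concave if $\beta\geq0$, and those in the second are concave if $\beta\leq0$.
A pointwise minimum of concave functions is concave.

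\emph{Continuity.}
The functions $h$ and $\tilde g=H(X,X')-H(X')$ are continuous in $\pi$, so by \eqref{eq:shape} it remains to treat $Kh$.
For $v=h$, the integrand in \eqref{eq:K} is continuous in $\pi$, including where $p(y|\pi,u)=0$ because $h$ is bounded.
It lies between $0$ and the integrable function $(\log|\mathcal{X}|)\sum_xB^{x,y}(u)$, so dominated convergence applies.
\end{IEEEproof}

\begin{remark}
\label{rem:difference}
Equation \eqref{eq:envelope} shows that $V_k^g=V_k^\ell+\beta h$ for all $k$ and $\beta$.
Corollary 4.1 of \cite{MN23} gives the difference at $k=0$ as $\beta H(X_0|Y_0)$.
This is the mean of $\beta h(\pi_0)$, so that corollary should be read as an identity averaged over $Y_0$.
\end{remark}

\section{Interpretation and Comparison with Earlier Proofs}
\label{sec:comparison}

In this section, we explain why both signs of $\beta$ lead to concavity, and record what the proof saves.

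\subsection{Why Both Signs Lead to Concavity}

Under a fixed policy, the smoother entropy $G_\mu+h$ is concave in the initial belief, which suits minimisation.
Subtracting the initial entropy $h$ leaves the convex function $G_\mu$, which suits maximisation.
The subtraction costs nothing, because no policy can affect $h$.
The two reformulations differ only in whether this term is kept.

\subsection{Comparison of Ingredients}

Table \ref{tab:comparison} compares our proof with the shortest route to the full theorem that we can assemble from \cite{MN23,MN21a,MN21b,MN24}.
The backward factorisation in \cite{MN24} is already a short derivation of the $\tilde g$ form on its own, and our verification argument is the standard one.
The saving is that Lemma \ref{lem:gain} replaces the separate arguments for the two forms, the two families of costs, and the value functions.
In particular, the theorem on preservation of concavity, whose proof must handle the nonlinear filter $\Pi$ inside the dynamic programming recursion, is neither cited nor reproved.
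All of our entropies are those of finite-valued variables, so continuous measurements call for no differential entropies.

\begin{table}[t!]
\centering
\caption{Ingredients of the earlier proofs and of the present proof.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.22\textwidth}p{0.42\textwidth}p{0.28\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Earlier proofs} & \textbf{This paper}\\
\midrule
$\bar\ell$ form & Induction and rearrangement \cite{MN21a,MN23} & Lemma \ref{lem:gain} i)\\
$\tilde g$ form & Further rearrangement \cite{MN23}, or backward factorisation \cite{MN24} & Telescoping \eqref{eq:shape}\\
Curvature of $g_k$ & Cited concavity of entropy and of conditional entropy & Lemma \ref{lem:gain} ii), one step\\
Curvature of $\ell_k$ & Cited concavity of mutual information & Lemma \ref{lem:gain} ii), one step\\
Concavity of $V_k^g$, $V_k^\ell$ & Cited preservation theorem \cite{Krish16,Araya10} & Lemma \ref{lem:gain} ii), $T-k$ steps\\
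Belief-state policies & Cited MDP theory & Direct verification\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of Molloy and Nair's theorem that, in a finite-horizon POMDP with finite state and control spaces, minimising and maximising the smoother entropy both admit belief-state reformulations with concave cost and value functions.
The entropy gain of an experiment is unaffected by the past of its input.
This makes the smoother entropy additive, and it makes the gain convex even though the gain plus the input entropy is concave.
Applying these facts to one step gives the costs, and applying them to the remaining horizon gives the value functions.

\end{document}
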